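\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz,fullpage}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\dnni}{d_{\mathrm{nni}}}
\newcommand{\wt}{\mathsf{wt}}

\title{Parallel Approximation of Nearest Neighbor Interchange Distances\\ with Three Stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gast and Hauptmann that the nni-distance of weighted phylogenies can be approximated within a factor $O(\log n)$ in $O(\log n)$ parallel time. The input consists of two trees on the same $n$ taxa, with internal degree~3 and finite nni-distance. A deterministic CREW-PRAM with $n$ processors, comparing and adding weights at unit cost, outputs in $O(\log n)$ time a sequence of nni-operations whose cost is at most $4\lceil\log_2 n\rceil+3$ times the optimum. The proof treats a tree with three legs as three stacks and operates on every edge only $O(\log n)$ times. The trees may have good edge-pairs. We find these in the same time on $n$ processors, in place of the earlier $O(n\log n)$ processors.
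\end{abstract}

\section{Introduction}

A \emph{phylogeny} records a hypothesis about the descent of a set of \emph{taxa}. The taxa are the leaves of a tree, and weights on the edges measure evolutionary change. Different data and different methods often lead to different trees, so one needs a measure of their disagreement.

A classical measure, due to Robinson \cite{Rob71}, is based on the \emph{nearest neighbor interchange} (nni). This operation exchanges two subtrees attached to opposite ends of an internal edge, and it costs the weight of that edge. The \emph{nni-distance} of two trees is the least total cost of turning one into the other.

\subsection{Previous Results}

For unweighted trees, Culik and Wood \cite{CW82} showed that $O(n\log n)$ operations always suffice. Li, Tromp and Zhang \cite{LTZ96} sharpened this bound by simulating merge sort on a linear tree, and obtained a logarithmic approximation ratio. DasGupta et al.\ \cite{DHJ00} proved that computing the distance is NP-hard, and gave an $O(n^2)$-time algorithm with ratio $4(1+\log n)$ for weighted trees. It first cuts the trees at their \emph{good edge-pairs}, which Hon et al.\ \cite{HKL04} later found in $O(n\log n)$ time. Bose et al.\ \cite{BLPV18} proved related bounds for flips in edge-labelled triangulations of a convex polygon, also by simulating a sorting algorithm.

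Gast and Hauptmann \cite{GH12} parallelized the algorithms of \cite{DHJ00,HKL04} on a CRCW-PRAM. They state ratio $O(\log n)$ and time $O(\log n)$, with $O(n)$ processors when there are no good edge-pairs and $O(n\log n)$ processors for finding such pairs. Their construction linearizes trees by rounds of path insertions, sorts the edges into balanced auxiliary trees with the light edges near the root, and routes the leaves through these trees. Good edge-pairs are found by rounds of merging and relabeling induced subtrees.

\subsection{Our Work}

We prove their theorem on a CREW-PRAM with $n$ processors, whether or not good edge-pairs exist (Theorem~\ref{thm:main}). The proof rests on two simplifications.

First, one tree can be turned into the other while operating on \emph{each} edge only $O(\log n)$ times. It then does not matter which edges are heavy, and neither auxiliary trees nor leaf routing are needed. We sort edges and leaves together, and one sweep between two sorts corrects which leaf accompanies which edge. Every operation is given by an explicit formula. Second, good edge-pairs are recognized by a single telescoping sum with $O(n)$ nonzero terms.

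Several ingredients are borrowed. The lower bound and the cutting at good edge-pairs are from \cite{DHJ00}. Linearizing with one operation per edge is the rotation argument of \cite{CW82}. Merge sort on a linear tree is from \cite{LTZ96,DHJ00}, and merging with three stacks is a classical tape sorting method \cite{Knu98}. The map $\varphi$ in Section~\ref{sec:good} is the usual lowest common ancestor map between two phylogenies, and the counting there adapts Hui's method for counting colors in subtrees \cite{Hui92}. The only results we use without proof are the general-purpose parallel routines of Section~\ref{sec:tools}.

Section~\ref{sec:prelim} contains the definitions and the lower bound. Sections~\ref{sec:lin}--\ref{sec:leaves} construct the sequence of operations, and Sections~\ref{sec:good} and~\ref{sec:general} deal with good edge-pairs.

\section{Preliminaries}\label{sec:prelim}

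Logarithms are to base 2, and $n\ge4$.

\begin{Def}
A \emph{weighted phylogeny} is a tree whose leaves are labeled bijectively by the taxa $1,\dots,n$, whose other vertices have degree 3, and whose edges $e$ have weights $\wt(e)>0$. An edge at a leaf is \emph{pendant}. The other $n-3$ edges are \emph{internal}.
\end{Def}

We identify a pendant edge with its taxon. The unweighted problem is the case of unit weights, and a prescribed root is represented by an extra taxon.

\begin{Def}
Let the edges $x,e,y$ form a path, in this order. The \emph{nni-operation} $(x,e,y)$ exchanges the points at which $x$ and $y$ are attached to $e$; each takes its subtree along. The operation \emph{uses} the edge $e$ and costs $\wt(e)$. The \emph{nni-distance} $\dnni(T_1,T_2)$ is the least cost of a sequence of operations that turns $T_1$ into $T_2$, up to an isomorphism preserving taxa and weights.
\end{Def}

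Edges keep their identities and weights during an operation, and the names of vertices play no role. Repeating an operation undoes it, so a sequence is undone by listing it backwards.

Call $T_1,T_2$ \emph{compatible} if each taxon has the same pendant weight in both, and their multisets of internal weights agree. This is clearly necessary for a finite distance. Theorem~\ref{thm:main} shows that it is also sufficient.

When we \emph{root} a tree at a pendant edge $r$, we regard its edges as the nodes of a binary tree with root $r$. Thus $r$ and every internal edge have a left and a right child. The \emph{subtree} of an edge $x$ includes $x$. Let $C(x)$ be the set of taxa below $x$, called its \emph{cluster}, and let $M(x)$ be the multiset of weights of the internal edges in its subtree. An edge $z$ lies in the subtree of $x$ exactly when $C(z)\subseteq C(x)$.

\begin{Def}
Let $T_1,T_2$ be compatible and rooted at the same taxon $r$. Internal edges $x$ of $T_1$ and $y$ of $T_2$ form a \emph{good edge-pair} if
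\[
\wt(x)=\wt(y),\qquad C(x)=C(y),\qquad M(x)=M(y).
\]
An internal edge is \emph{good} if it belongs to such a pair, and \emph{bad} otherwise.
\end{Def}

By compatibility, this says that $x$ and $y$ have equal weight and separate the taxa and the weights in the same way. So the choice of $r$ is immaterial.

\subsection{The Lower Bound}

Let $W$ be the total weight of the bad edges of $T_1$.

\begin{Lem}[\cite{DHJ00}]\label{lem:lower}
If $T_1,T_2$ are compatible, then $\dnni(T_1,T_2)\ge W$.
\end{Lem}
\begin{proof}
An operation using $e$ does not change the tree obtained by contracting $e$. Hence, for an internal edge $x\ne e$, it does not change which edges lie on either side of $x$. If a sequence turns $T_1$ into $T_2$ without using $x$, then $x$ keeps its weight, its cluster and its multiset $M(x)$, so $x$ is good. Thus every bad edge is used at least once.
\end{proof}

\subsection{Parallel Routines}\label{sec:tools}

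We work on a deterministic CREW-PRAM, which is a restriction of the CRCW-PRAM. A weight occupies one cell, and two weights are compared or added in one step. Sequences of operations are output as arrays of triples. On inputs of size $O(n)$, each of the following takes $O(\log n)$ time on $n$ processors; see \cite{JaJ92}.

\begin{itemize}
\item[(P1)] \emph{Prefix sums, pointer jumping and Euler tours} \cite{TV85}. These root a tree and give its depths, subtree sizes, and preorder and inorder numbers. Every subtree is an interval of the inorder.
\item[(P2)] \emph{Answering $O(n)$ queries}, each a binary search or the sum, minimum or maximum of a subarray. One stores these values in a balanced binary tree over the array and assigns one processor to each query. Lowest common ancestors are a special case: the lowest common ancestor of two nodes is the node of least depth between them in inorder, endpoints included.
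\item[(P3)] \emph{Cole's merge sort} \cite{Col88}. Given a list of $m$ keys, it produces the lists $A_0,\dots,A_{\lceil\log m\rceil}$, where $A_k$ arises from the input by sorting each successive block of $2^k$ keys. The last block may be shorter. These lists are the levels of Cole's merge tree, and we keep them all.
\end{itemize}

\section{Parallel Approximation of the nni-Distance}

Until Theorem~\ref{thm:uses} we ignore weights. All edges have distinct names, and two trees count as equal only if the names agree. Put $m=n-3$, and fix two pendant edges $r$ and $s$.

A \emph{linear tree} consists of a path $r=e_0,e_1,\dots,e_m,e_{m+1}=s$ and, for $0\le i\le m$, a pendant edge $l_i$ attached between $e_i$ and $e_{i+1}$. We write it as the word
\[
e_0\;l_0\;e_1\;l_1\;\cdots\;e_m\;l_m\;s .
\]
We call $l_i$ the \emph{mate} of $e_i$. For $1\le i\le m$, the edge $e_i$ together with its mate is a \emph{bead}, which we also denote by $e_i$.

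\subsection{Linearizing with One Operation per Edge}\label{sec:lin}

Root a tree $T$ at $r$, and order the children so that $s$ is rightmost. Write $T$ as a word $p_0\,S_1\,p_1\cdots S_t\,p_t$, where $r=p_0,\dots,p_t=s$ is the path from $r$ to $s$ and $S_i$ is the subtree hanging between $p_{i-1}$ and $p_i$.

Suppose a subtree $S$ hangs between path edges $p$ and $q$, and its top edge $x$ is internal. Let $S',S''$ be the subtrees of the left and right children $x',x''$ of $x$. The operation $(x',x,q)$ puts $x$ on the path:
\begin{equation}\label{eq:expand}
\cdots\,p\;S\;q\,\cdots\quad\longrightarrow\quad\cdots\,p\;S'\;x\;S''\;q\,\cdots .
\end{equation}

\begin{Lem}\label{lem:lin}
Every tree can be turned into a linear tree by a sequence that uses each edge at most once. The sequence and the linear tree can be computed in $O(\log n)$ time on $n$ processors.
\end{Lem}
\begin{proof}
Apply \eqref{eq:expand} to the internal edges off the path, in preorder. When $x$ is reached, its parent is on the path and its subtree is intact, so the rule applies. At the end, each $S_i$ has been replaced by the inorder list of its edges, and the tree is linear.

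The final word can be read from an Euler tour of $T$, recording the edges $p_i$ on their first visit and all other edges in inorder. The original subtree of $x$ occupies an interval of this word. The edge $q$ in the operation for $x$ is the letter just after this interval, since \eqref{eq:expand} only expands subtrees in place. So (P1) gives all the triples at once.
\end{proof}

\subsection{Sorting Edges on Three Stacks}\label{sec:sort}

Let $c$ be the vertex of a linear tree where $r$, $l_0$ and $e_1$ meet. View the three branches at $c$ as stacks of beads, with their tops at $c$. Each rests on a pendant edge, its \emph{foot}. The \emph{main} stack has foot $s$ and holds $e_1,\dots,e_m$ from top to bottom. Stacks $0$ and $1$ have feet $r$ and $l_0$ and are empty.

Let $a$ be the top bead of one stack, and let $x$ be the bead or foot beneath it. Let $y$ be the top bead of another stack, or its foot if it is empty. Then \emph{the operation $(x,a,y)$ moves the bead $a$ onto $y$}; see Figure~\ref{fig:stack}.

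\begin{figure}[htb]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.5pt}]
\node[v,label=below:$c$] (c) at (0,0) {};
\node[v] (d) at (1.3,0) {};
\draw[very thick] (c) -- node[above] {$a$} (d);
\draw (d) -- node[right] {$l$} (1.3,-.8);
\draw (d) -- node[above] {$x$} (2.6,0);
\draw (c) -- node[above] {$y$} (-1.1,.6);
\draw (c) -- node[below] {$z$} (-1.1,-.6);
\draw[->] (3.4,0) -- node[above] {$(x,a,y)$} (5,0);
\begin{scope}[xshift=8cm]
\node[v,label=below:$c$] (c2) at (0,0) {};
\node[v] (d2) at (-1.1,.6) {};
\draw[very thick] (c2) -- node[above] {$a$} (d2);
\draw (d2) -- node[left] {$l$} (-1.5,-.1);
\draw (d2) -- node[above] {$y$} (-2.2,1.2);
\draw (c2) -- node[above] {$x$} (1.3,0);
\draw (c2) -- node[below] {$z$} (-1.1,-.6);
\end{scope}
\end{tikzpicture}
\caption{The edge $a$ and its mate $l$ move from one stack to another. The stacks continue beyond $x$, $y$ and $z$.}
\label{fig:stack}
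\end{figure}

\begin{Lem}\label{lem:sort}
The beads of a linear tree can be put into any prescribed order by a sequence that uses each edge at most $2\lceil\log m\rceil$ times. The sequence can be computed in $O(\log n)$ time on $n$ processors.
\end{Lem}
\begin{proof}
Give each bead its prescribed position as key, and compute the lists $A_k$ of (P3). The first is the present order and the last is the prescribed one. It suffices to take the main stack from $A_k$ to $A_{k+1}$, using each edge twice.

Color the blocks of $A_k$ alternately $0,1,0,1,\dots$, and give each bead the color of its block. To \emph{deal} a list held on the main stack, move its beads one by one to the stacks of their colors. Each block of $A_{k+1}$ is a merge of one block of color $0$ with at most one of color $1$. So the beads of each color have the same order in $A_k$ and $A_{k+1}$, and dealing either list gives the same tree. We therefore deal $A_k$ and then undo the dealing of $A_{k+1}$.

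To write down the triples, let $x_k(a)$ be the successor of $a$ in $A_k$, or $s$ if $a$ is last. Let $y_k(a)$ be the preceding bead of the same color in $A_k$, or the foot of the stack of that color if there is none. The operations are
\[
\begin{array}{ll}
(x_k(a),\,a,\,y_k(a)) & \text{for all $a$ in the order of $A_k$, and then}\\[2pt]
(x_{k+1}(a),\,a,\,y_k(a)) & \text{for all $a$ in the reverse order of $A_{k+1}$.}
\end{array}
\]
If $a$ has position $i\in\{0,\dots,m-1\}$ in $A_k$, then $y_k(a)$ has position $i-1-2^k$ when $2^k$ divides $i$, and position $i-1$ otherwise. A negative position stands for the foot. Hence $m$ processors write these $2m$ triples in constant time for each $k$.
\end{proof}

\subsection{Exchanging Leaves on Linear Trees}\label{sec:leaves}

Sorting never separates an edge from its mate. To change mates, we use that $(l_{i-1},e_i,l_i)$ exchanges two neighboring leaves of a linear tree.

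\begin{Lem}\label{lem:leaves}
Let $L_1,L_2$ be linear trees with ends $r,s$, the same pendant edges and the same internal edges. Then $L_1$ can be turned into $L_2$ by a sequence that uses each edge at most $4\lceil\log m\rceil+1$ times. The sequence can be computed in $O(\log n)$ time on $n$ processors.
\end{Lem}
\begin{proof}
For $e\in\{e_0,\dots,e_m\}$, let $\pi(e)$ be the edge whose mate in $L_1$ is the mate of $e$ in $L_2$. This defines a permutation $\pi$. List its cycles one after another, starting with $e_0$, and sort the beads of $L_1$ into this order by Lemma~\ref{lem:sort}. A cycle $a_1\mapsto a_2\mapsto\dots\mapsto a_q\mapsto a_1$ now occupies a segment $a_1\,b_1\cdots a_q\,b_q$ of the word, where $b_i$ is the mate of $a_i$. The operations $(b_1,a_i,b_i)$ for $i=2,\dots,q$ carry $b_1$ to the end of the segment:
\[
a_1\;b_1\;a_2\;b_2\,\cdots\,a_q\;b_q\quad\longrightarrow\quad a_1\;b_2\;a_2\;b_3\,\cdots\,a_q\;b_1 .
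\]
They do not use the pendant edge $e_0$, which comes first in its cycle. Doing this for all cycles uses each edge at most once and gives every edge, including $e_0$, its mate in $L_2$. A second application of Lemma~\ref{lem:sort} produces $L_2$.

To list the cycles, let each $e_i$ find by pointer jumping the edge of least index in its cycle, and its own distance from that edge along $\pi$. Sort by this index and then by the distance. Each triple $(b_1,a_i,b_i)$ is then found in constant time.
\end{proof}

Now linearize two given trees by Lemma~\ref{lem:lin}, join the results by Lemma~\ref{lem:leaves}, and list the second linearization backwards. This proves the following.

\begin{Thm}\label{thm:uses}
Let two trees with $n$ leaves and internal degree 3 have the same named pendant edges and the same named internal edges. One can be turned into the other by a sequence that uses each edge at most $4\lceil\log(n-3)\rceil+3$ times. The sequence can be computed in $O(\log n)$ time on $n$ processors.
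\end{Thm}

This already settles the case of compatible phylogenies without good edge-pairs. Sort the internal edges of each tree by weight, and name them by their ranks. All of them are bad, so the sequence costs at most $(4\lceil\log n\rceil+3)\,W$, and Lemma~\ref{lem:lower} applies.

\subsection{Finding Good Edge-Pairs}\label{sec:good}

Let $T_1,T_2$ be compatible and rooted at the same taxon. For an internal edge $y$ of $T_2$, let $\varphi(y)$ be the lowest common ancestor in $T_1$ of the taxa in $C(y)$. Thus $\varphi(y)$ lies in the subtree of an edge $x$ of $T_1$ exactly when $C(y)\subseteq C(x)$.

We place $2m$ tokens on $T_1$. Each internal edge $x$ of $T_1$ puts a token of color $\wt(x)$ and value $+1$ on itself. Each internal edge $y$ of $T_2$ puts a token of color $\wt(y)$ and value $-1$ on $\varphi(y)$. Let $\delta_w(x)$ be the total value of the tokens of color $w$ in the subtree of $x$, and put
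\[
D(x)=\sum_w|\delta_w(x)| .
\]

\begin{Lem}\label{lem:test}
An internal edge $y$ of $T_2$ is good if and only if $x=\varphi(y)$ satisfies $|C(x)|=|C(y)|$, $\wt(x)=\wt(y)$ and $D(x)=0$. Its partner is then $x$.
\end{Lem}
\begin{proof}
Only $x$ can have the same cluster as $y$. Since $C(y)\subseteq C(x)$, it does so exactly when the sizes agree, and then $x$ is internal. In that case the negative tokens in the subtree of $x$ come precisely from the internal edges in the subtree of $y$. So $\delta_w(x)$ is the multiplicity of $w$ in $M(x)$ minus its multiplicity in $M(y)$.
\end{proof}

\begin{Thm}\label{thm:good}
The good edge-pairs of two compatible weighted phylogenies can be found in $O(\log n)$ time on $n$ processors.
\end{Thm}
\begin{proof}
The edge $\varphi(y)$ is the lowest common ancestor of the first and the last taxon of $C(y)$ in the inorder of $T_1$. These two taxa are a minimum and a maximum over the interval of $y$ in the inorder of $T_2$. So (P1) and (P2) give $\varphi$ and all cluster sizes. By Lemma~\ref{lem:test}, it remains to compute $D$.

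Sort the tokens by color, and within a color by the inorder of $T_1$. Any single value $\delta_w(x)$ is now a subarray sum, located by two binary searches. For an edge $z$ with children $z',z''$, put
\[
\gamma_w(z)=|\delta_w(z)|-|\delta_w(z')|-|\delta_w(z'')| .
\]
Childless edges carry no tokens, and for them we put $\gamma_w=0$. By telescoping,
\begin{equation}\label{eq:tele}
D(x)=\sum_{z\text{ in the subtree of }x}\ \sum_w\gamma_w(z).
\end{equation}

Suppose $\gamma_w(z)\neq0$ and $z$ carries no token of color $w$. Then $\delta_w(z)=\delta_w(z')+\delta_w(z'')$, so the subtrees of $z'$ and $z''$ both contain such tokens. The last one in the left subtree and the first one in the right subtree are consecutive in the sorted list, and $z$ is their lowest common ancestor.

Hence $\gamma_w(z)=0$ unless $z$ carries a token of color $w$ or is the lowest common ancestor of two consecutive tokens of color $w$. This leaves at most $4m$ candidate pairs $(z,w)$. List them, sort them by the inorder of $z$ and then by $w$, and delete duplicates. Evaluate $\gamma_w(z)$ for each by (P2). Every sum \eqref{eq:tele} is now a subarray sum of this list, and (P2) gives them all.
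\end{proof}

\subsection{The General Case}\label{sec:general}

\begin{Thm}\label{thm:main}
Given two weighted phylogenies $T_1,T_2$ on the same $n$ taxa, a deterministic CREW-PRAM with $n$ processors decides in $O(\log n)$ time whether $\dnni(T_1,T_2)$ is finite. If it is, the machine outputs within the same time a sequence of nni-operations turning $T_1$ into $T_2$, together with its cost. This cost is at most $(4\lceil\log n\rceil+3)\,\dnni(T_1,T_2)$.
\end{Thm}
\begin{proof}
Test compatibility by sorting. If it fails, the distance is infinite. Otherwise root both trees at a taxon $r$, find the good edge-pairs by Theorem~\ref{thm:good}, and give partners the same name. Cut every good edge into two pendant edges. Each tree falls into \emph{pieces}, whose internal edges are the bad edges. There is one piece directly below $g$ for each $g$ that is good or equal to $r$.

Compare the pieces below $g$ in the two trees. Their pendant edges are $g$ and the good or pendant edges $h$ whose clusters are maximal subject to $C(h)\subsetneq C(g)$. These are the same in both trees. Their internal weights are obtained from $M(g)$ by removing these multisets $M(h)$ and, if $g\ne r$, one copy of $\wt(g)$. These also agree. We can therefore name the bad edges so that corresponding pieces have the same internal edges, with the same weights. To do so, let each edge find its nearest proper ancestor that is good or equal to $r$ by pointer jumping, and sort the bad edges by this ancestor and then by weight.

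Apply Theorem~\ref{thm:uses} to all pairs of corresponding pieces in parallel. Pieces with three leaves need no operations. The pieces of one tree have at most $3n$ leaves in total, so $O(n)$ processors suffice, and $n$ processors simulate them with constant slowdown. Prefix sums allocate the processors and the positions in the output.

An operation in a piece is also an operation in the whole tree, and it changes no other piece. So the concatenated sequences turn $T_1$ into $T_2$. They use only bad edges, each at most $4\lceil\log n\rceil+3$ times, and Lemma~\ref{lem:lower} gives the ratio. Finally, $n$ processors add up the $O(n\log n)$ costs in $O(\log n)$ time.
\end{proof}

\section{Summary}

Two linearizations, two merge sorts on three stacks and one sweep of the leaves turn a phylogeny into any compatible one, using each edge $O(\log n)$ times. After cutting at the good edge-pairs, this approximates the weighted nni-distance within $4\lceil\log n\rceil+3$, in $O(\log n)$ time on $n$ CREW processors.

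Some pairs of trees require $\Omega(n\log n)$ operations \cite{LTZ96}, so the total work is optimal in the worst case among algorithms that list the operations. With unit weights, the same pairs show that a ratio $o(\log n)$ would need a stronger lower bound than Lemma~\ref{lem:lower}.

\end{document}
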